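\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\ev}{\mathcal{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Mean Square Convergence and Exponentially Large Bursts of the RKHS Embedding Method for Volume-Preserving Anosov Flows over Analytic Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reproducing kernel Hilbert space (RKHS) embedding method estimates an unknown function in an ordinary differential equation, and it is implemented with finitely many kernel centers. Over a manifold, its approximation error in $W^{\mu,2}$ is known to be of order $h^{s-\mu}$ in the fill distance $h$, with a constant that grows exponentially in time. This paper studies the long time error for chaotic dynamics, Mat\'ern kernels, quasi-uniform centers and an arbitrary fixed learning gain. For every volume-preserving Anosov flow on a $k$-dimensional manifold and every smoothness $s>3k/4$, the root mean square error over initial states is $\mathcal{O}(h^{s-\mu-1})$ at all times after a transient that is polynomial in $1/h$. A faster observer attains the optimal order $h^{s-\mu}$ up to logarithms. Persistence of excitation is not assumed. Along individual trajectories, however, refinement causes divergence. If the manifold is analytic, then for a fixed plant and almost every smooth model mismatch, the state and function errors along every dense trajectory have recurring peaks of size at least $\exp(c/h)$. Over the Lorenz attractor the function error has peaks of size at least $\exp(ch^{-1/3})$. When a bound on the norm of the unknown function is available, the faster observer with a dead zone has no such peaks over any compact invariant manifold.
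\end{abstract}

\section{Introduction}

Adaptive estimators built from radial basis functions are a standard tool for identifying nonlinear dynamics from one trajectory. They appear in deterministic learning, which has been applied to chaotic trajectories \cite{Wang}, and in nonparametric adaptive control and prediction \cite{BTS}. In these applications one expects that a finer basis gives a better model, and that the estimator can be left running.

The RKHS embedding method \cite{Bo} provides a setting in which to test this expectation. Its learning law defines a distributed parameter system (DPS) in an infinite dimensional RKHS, and a practical estimator is the projection of this system onto the span of $n$ kernel functions. Guo, Paruchuri and Kurdila \cite{GPK} consider a trajectory in a compact $k$-dimensional manifold $\Omega$, over which the RKHS is the Sobolev space $W^{s,2}(\Omega)$. They bound the $W^{\mu,2}(\Omega)$ distance between the two estimators by a multiple of $\exp(bt)h^{s-\mu}$, where $h$ is the fill distance of the centers. This bound is informative only for $t=\mathcal{O}(\log(1/h))$, whereas a trajectory needs a time of order at least $h^{-(k-1)}$ to pass near all of the centers.

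For larger times the analysis has relied on persistence of excitation (PE) \cite{PE}. By compactness, the PE condition can hold only over finite dimensional spaces \cite{Pow}. For a fixed set of centers, it holds if the trajectory visits a small neighborhood of every center in every time window of some fixed length, and an ultimate bound for a dead zone estimator follows \cite{PGK}. There are two obstacles to obtaining rates for chaotic systems in this way. A typical chaotic trajectory follows unstable periodic orbits for arbitrarily long times, so that it has no such window. In addition, the classical argument freezes the estimate over a window. At a fixed gain this costs a factor comparable to the length of the window, which is at least of order $h^{-(k-1)}$.

This paper shows that over a chaotic manifold the typical error and the peak error move in opposite directions as the basis is refined. Let the flow be Anosov and preserve a smooth volume, let the kernel be of Mat\'ern type, and let the centers be quasi-uniform. Theorem~\ref{th:mean} states that, if $s>3k/4$ and the initial state is distributed by volume, the estimator of \cite{GPK} with any fixed gain satisfies
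\[
\big(\E\|f-\hat f_n(t)\|^2_{W^{\mu,2}(\Omega)}\big)^{1/2}\lesssim h^{s-\mu-1}\|f\|_{W^{s,2}(\Omega)}
\quad\text{for all } t\ge Ch^{-2s-2}\log^3(1/h).
\]
At most one order is lost in any dimension, and a faster observer reduces the loss to logarithms. Theorem~\ref{th:burst} states that, if $\Omega$ is analytic, then for a fixed plant and almost every smooth mismatch $f$,
\[
\limsup_{t\to\infty}\|f-\hat f_n(t)\|_{C(\Omega)}\ge\exp(c/h)
\]
for all large $n$ and along every dense trajectory. The state error has peaks of the same size. Since the DPS remains bounded, no version of the bound in \cite{GPK} holds uniformly in time along these trajectories. A bound of the same kind for the function error holds over three-dimensional attractors that contain a horseshoe. Theorem~\ref{th:dead} shows how the peaks can be removed by a dead zone.

The main tool is a sampling inequality for an estimate that moves while it is being sampled. It takes the place of the PE condition. Its proof applies the matrix Laplace transform method \cite{Tr}, as in the analysis of least squares approximation in \cite{CDL}, but to a space of paths. The use of excitation in conditional mean goes back to L.~Guo \cite{Guo}. Drift and bursting under poor excitation are also classical \cite{And,Seth}, and Tsakalis \cite{Tsa} derives worst case lower bounds for estimators subject to perturbations. In the present paper there is no external disturbance and the trajectory is a typical one. The bursts are caused by the approximation error alone, through an exponential ill-conditioning that resembles the one in \cite{PTK}.

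\subsection{Notations}
The Euclidean norm is $|\cdot|$, the norm of $C(\Omega)$ is $\|\cdot\|_\infty$, and the positive limit set of $x_0$ is $\omega(x_0)$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. Positive constants $c,C$ may change between occurrences. They may depend on the flow, the kernel, the Sobolev indices, the quasi-uniformity constant and the data $A,B,Q,\gamma$ below. Unless stated otherwise they do not depend on $n$, $t$, $f$ or the parameters $\kappa,\rho,\theta$.

\section{Problem Setup}

\subsection{Reproducing Kernel Hilbert Spaces}
Let $\knl$ be a Mat\'ern kernel over $X=\Rd$. It is real analytic away from the diagonal, and its RKHS is $H_X\approx W^{\tau,2}(\Rd)$ for some $\tau>d/2$. We set $\knl_x=\knl(x,\cdot)$ and $\ev_xu=u(x)$. For a compact set $\Omega$, let $H$ be the closed span of $\{\knl_x:x\in\Omega\}$. It is isometric to the space of restrictions to $\Omega$, and for $u\in H_X$ we denote by $\|u\|_H$ the norm of the restriction.

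Given centers $\Omega_n=\{\xi_1,\dots,\xi_n\}\subset\Omega$, let $H_n$ be the span of the $\knl_{\xi_i}$, and let $\Pn$ be the orthogonal projection onto $H_n$. The fill distance is $h=h_n=\max_{x\in\Omega}\min_i|x-\xi_i|$. We always assume that $h$ is sufficiently small and that the centers are \emph{quasi-uniform}, that is, $|\xi_i-\xi_j|\gtrsim h$ for $i\ne j$. In particular $n\lesssim h^{-d}$. The centers are fixed before the estimator is started, for example by thinning the samples of an earlier run. The index $n=\infty$ stands for $H_\infty=H$ and $h=0$.

\subsection{RKHS embedded estimator}
The plant is
\begin{equation}\label{eq:plant}
\dot x=F(x)=F_0(x)+Bf(x),\qquad x(0)=x_0,
\end{equation}
where $F$ is a $C^\infty$ vector field with flow $\Phi_t$ and with a compact invariant set $\Omega$. The nominal model $F_0$ and the vector $B\neq0$ are known, and the mismatch $f\in H_X$ is unknown. Let $A$ be Hurwitz, let $A^TP+PA=-Q$ with $Q$ positive definite, and let $\gamma>0$ be arbitrary. For an observer bandwidth $\kappa\ge1$, the estimator is
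\begin{equation}\label{eq:est}
\begin{aligned}
\dot{\hat x}_n&=F_0(x)+\kappa A(\hat x_n-x)+B\ev_{x}\hat f_n, &\hat x_n(0)&=x_0,\\
\dot{\hat f}_n&=\gamma\kappa\,\Pn(B\ev_x)^*P(x-\hat x_n), &\hat f_n(0)&=0.
\end{aligned}
\end{equation}
For $\kappa=1$ and $F_0(x)=Ax$ this is the estimator of \cite{GPK}. A general known term cancels from the error equations, as it does in the example of that paper. The DPS is the case $n=\infty$.

Denote the total errors by $\tilde x_n=x-\hat x_n$ and $\tilde f_n=f-\hat f_n$, and define
\[
e=\kappa\tilde x_n,\qquad g=\Pn f-\hat f_n\in H_n,\qquad r=f-\Pn f .
\]
Then $\tilde f_n=g+r$, and $z=(e,g)$ satisfies
\begin{equation}\label{eq:err}
\kappa^{-1}\dot e=Ae+B\ev_{x(t)}(g+r),\qquad \dot g=-\gamma(B^TPe)\,\Pn\knl_{x(t)} .
\end{equation}
We use the norm given by $\|z\|^2=V=\kappa^{-1}e^TPe+\gamma^{-1}\|g\|_H^2$. Differentiation yields
\begin{equation}\label{eq:energy}
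\dot V=-e^TQe+2e^TPB\,r(x)\le-c|e|^2+Cr(x)^2 .
\end{equation}
Hence the propagator $U(t,t')$, $t\ge t'$, of Eq.~\ref{eq:err} with $r=0$ has norm at most one.

Fix a smooth probability density $\psi$ supported in $(0,1)$. For $0<\rho\le1$, the average along the flow is $\Av u=\int\psi(v)\,u\circ\Phi_{\rho v}\,dv$. Integration by parts in the first part of Eq.~\ref{eq:err} gives
\begin{equation}\label{eq:parts}
B\int\psi(v)\,\ev_{x(t+\rho v)}\big(g(t+\rho v)+r\big)\,dv
=-\int\Big(\frac{\psi'(v)}{\kappa\rho}I+\psi(v)A\Big)e(t+\rho v)\,dv .
\end{equation}

\subsection{Sobolev Spaces}\label{sec:sob}
Suppose that $\Omega$ is a compact, connected, smooth, embedded $k$-dimensional manifold without boundary, and let $m$ be a probability measure on $\Omega$ with a smooth positive density. We write $\|\cdot\|_0$ for the norm of $L^2(m)$ and $\|\cdot\|_\mu$ for that of $W^{\mu,2}(\Omega)$. By \cite[Theorem 5]{Fu}, $H\approx W^{s,2}(\Omega)$ with $s=\tau-(d-k)/2>k/2$. This space is embedded in a H\"older space, and for $0\le\mu\le s$ it obeys the interpolation inequalities
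\begin{equation}\label{eq:interp}
\|u\|_\mu\lesssim\|u\|_0^{1-\mu/s}\|u\|_H^{\mu/s},\qquad
\|u\|_\infty\lesssim\|u\|_0^{1-k/(2s)}\|u\|_H^{k/(2s)} .
\end{equation}
The many zeros theorem (\cite{Fu}, \cite[Theorem 1]{GPK}) states that $\|u\|_0\lesssim h^s\|u\|_H$ if $u$ vanishes on $\Omega_n$. Therefore
\begin{equation}\label{eq:res}
\|r\|_\mu\lesssim h^{s-\mu}\|r\|_H,\qquad\|r\|_\infty\lesssim h^{s-k/2}\|r\|_H,\qquad\|r\|_H\le\|f\|_H .
\end{equation}
The next lemma is of a standard type; compare \cite{NWW} for part (i).

\begin{lemma}\label{lm:basis}
(i) If $n<\infty$, then $\|u\|_H\lesssim h^{-s}\|u\|_0$ for all $u\in H_n$.

(ii) For $n\le\infty$, let $\{\phi_\alpha\}$ be a basis of $H_n$ that is orthonormal in $L^2(m)$ and orthogonal in $H$, and let $\sigma_\alpha=\|\phi_\alpha\|_H$. Then $\sigma_\alpha\gtrsim1$, and for fixed $b>k/s$, all $\lambda>0$ and all $x\in\Omega$,
\[
\sum_{\sigma_\alpha\le\lambda}\phi_\alpha(x)^2\lesssim\lambda^{k/s},\qquad
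\sum_{\sigma_\alpha>\lambda}\sigma_\alpha^{-b}\phi_\alpha(x)^2\lesssim\lambda^{k/s-b}.
\]
\end{lemma}
\begin{proof}
(i) Let $\mathbf u$ be the vector of values of $u$ at the centers. The function $u$ has the least norm among the interpolants of $\mathbf u$. Comparison with a sum of disjoint smooth bumps of width $ch$ gives $\|u\|_H\lesssim h^{k/2-s}|\mathbf u|$. Fix $s'\in(k/2,s)$. The scaled Sobolev embedding on disjoint balls around the centers gives $h^{k/2}|\mathbf u|\lesssim\|u\|_0+h^{s'}\|u\|_{s'}$. By Eq.~\ref{eq:interp},
\[
h^s\|u\|_H\lesssim\|u\|_0+\|u\|_0^{1-s'/s}(h^s\|u\|_H)^{s'/s},
\]
and Young's inequality proves the claim.

(ii) The basis exists, and $\sigma_\alpha\gtrsim1$, because $H\to L^2(m)$ is compact and injective. The function $u=\sum_{\sigma_\alpha\le\lambda}\phi_\alpha(x)\phi_\alpha$ satisfies $\|u\|_0^2=u(x)\lesssim\lambda^{k/(2s)}\|u\|_0$ by Eq.~\ref{eq:interp}. This is the first bound. The second follows by summation over dyadic ranges of $\sigma_\alpha$.
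\end{proof}

\subsection{Anosov Flows}
The flow on $\Omega$ is Anosov if $F$ has no zeros there and the tangent bundle splits into the direction of $F$, a uniformly contracted invariant bundle and a uniformly expanded invariant bundle. We call it volume-preserving if it preserves $m$. Such a flow is ergodic and has the following symbolic description \cite{Bow73,BR,Bow75}. There are a topologically mixing subshift of finite type with sequences $\ba=(a_j)_{j\in\mathbb Z}$ and shift $S$, an invariant Gibbs probability measure $\nu$, a positive roof function $R$, and a map $\pi$ into $\Omega$ with these properties.
\begin{itemize}
\item[(C1)] $\pi(S\ba)=\Phi_{R(\ba)}\pi(\ba)$. For some $\vartheta<1$, the values of $R$, and those of $\pi$, at two sequences that agree on $[-N,N]$ differ by at most $C\vartheta^N$.
\item[(C2)] The map $(\ba,v)\mapsto\Phi_v\pi(\ba)$, $0\le v<R(\ba)$, is onto $\Omega$ and carries the normalized measure $\nu\times dv$ to $m$. Almost every point has exactly one preimage.
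\item[(C3)] Every admissible word $w$ has $\nu[w]>0$, and $\nu[ww']\asymp\nu[w]\nu[w']$ if $ww'$ is admissible. There is $N_0$ such that $\nu(E\cap E')\gtrsim\nu(E)\nu(E')$ whenever $E$ depends on the coordinates $j\le0$ and $E'$ on the coordinates $j\ge N_0$.
\end{itemize}
The flow itself is not assumed to be mixing.

\section{Main Results}

\subsection{A Sampling Inequality for Moving Estimates}
In this subsection and the next, the flow on the manifold $\Omega$ is volume-preserving and Anosov, $s>3k/4$, and $\E$ denotes the expectation over $x_0$ with law $m$. Since $k\ge3$, we have $s>1$. For $0<\rho\le1/3$ define
\[
\Theta_\rho=\frac1{\kappa\rho}+\log^2\frac1\rho,\qquad T_\rho=\Theta_\rho^2\,\rho^{-2s}.
\]

\begin{lemma}\label{lm:sample}
There are constants $C_0\ge1$ and $c_0>0$ with the following property. Let $n\le\infty$, $0<\rho\le1/3$, $\ell=\log(1/\rho)$, $\theta\ge C_0\Theta_\rho$ and $T=\theta^2\rho^{-2s}$. Then $\delta:=\exp(-c_0\theta/\ell)\le T^{-4}$, and for $x_0$ outside a set of measure at most $\delta$, every solution of Eq.~\ref{eq:err}, with any initial value and any $r\in C(\Omega)$, satisfies
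\begin{equation}\label{eq:sample}
\int_0^T\|g\|_0^2\,dt\lesssim\mathcal R:=\int_0^T\big(\theta^2|e|^2+r(x)^2+\rho^{2s}\|g\|_H^2\big)\,dt .
\end{equation}
\end{lemma}

The coefficient of $|e|^2$ is $\theta^2$, where freezing the estimate over the window would give $T^2$.

\begin{proof}
\emph{Step 1: a space of paths.} Let $Z$ be the span of the $\phi_\alpha$ with $\sigma_\alpha\le\rho^{-3s}$, and let $\Pi$ be the orthogonal projection of $H_n$ onto $Z$. By Lemma~\ref{lm:basis}, $\dim Z\lesssim\rho^{-3k}$ and
\begin{equation}\label{eq:trunc}
\|u-\Pi u\|_\infty^2\lesssim\rho^{6s-3k}\|u\|_H^2\le\rho^{2s}\|u\|_H^2,\qquad u\in H_n .
\end{equation}
For $u=\sum u_\alpha\phi_\alpha$ put $|u|_*^2=\sum\sigma_\alpha^{8/3}u_\alpha^2$. We have $\Pn\knl_x=\sum\sigma_\alpha^{-2}\phi_\alpha(x)\phi_\alpha$ and $4/3>k/s$, so that
\begin{equation}\label{eq:star}
|\Pn\knl_x|_*^2=\sum_\alpha\sigma_\alpha^{-4/3}\phi_\alpha(x)^2\lesssim1 .
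\end{equation}
Let $L=\theta/\ell$ and fix an integer $M\asymp T/\ell$. For $G=(G_1,\dots,G_M)\in Z^M$ define
\[
D(G)=\rho^{2s}\sum_{i\le M}\|G_i\|_H^2+L^2\sum_{i<M}|G_{i+1}-G_i|_*^2,\qquad
\|G\|_{\rm p}^2=\sum_{i\le M}\|G_i\|_0^2+D(G).
\]
A scalar sequence $b\in\mathbb R^M$ with difference sequence $\Delta b$ satisfies $b_i^2\le|b|^2/M+2|b||\Delta b|$. We apply this to each coefficient of $G$ and use the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{eq:point}
G_i(x)^2\le\|G\|_{\rm p}^2\sum_\alpha\phi_\alpha(x)^2\Big(\frac1{M(1+\rho^{2s}\sigma_\alpha^2)}+\frac1{L\sigma_\alpha^{4/3}}\Big)
\lesssim\Big(\frac{\rho^{-k}}M+\frac1L\Big)\|G\|_{\rm p}^2\lesssim\frac{\|G\|_{\rm p}^2}{L}.
\end{equation}
Also $\|u-\Av u\|_0\lesssim\rho\|u\|_1$, so Eq.~\ref{eq:interp} and Young's inequality give
\begin{equation}\label{eq:avg}
\|u\|_0\le2\|\Av u\|_0+C\rho^s\|u\|_H .
\end{equation}

\emph{Step 2: sampling all paths at once.} Consider the quadratic form
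\[
q_\ba(u)=\int_0^{R(\ba)}\big|(\Av u)(\Phi_v\pi\ba)\big|^2dv .
\]
Its mean under $\nu$ is $\|\Av u\|_0^2\int R\,d\nu$. Let $\bar q_\ba$ be its conditional expectation given $a_{-N},\dots,a_N$. By (C1) and the H\"older embedding of $H$, we can choose $N\asymp\ell$ with $N\ge N_0$ and $N\min R\ge1$ such that $|q_\ba(u)-\bar q_\ba(u)|\le\rho^{2s}\|u\|_H^2$. Define
\[
Y_i(G)=\frac1N\sum_{j=4Ni+N}^{4Ni+2N-1}\bar q_{S^j\ba}(G_i),\qquad1\le i\le M .
\]
We regard $D$ and the $Y_i$ as symmetric operators on $(Z^M,\|\cdot\|_{\rm p})$. By Eq.~\ref{eq:point} there is $\eta\asymp L$ with $0\le\eta Y_i\le I$. The operator $Y_i$ depends only on the symbols with indices in $[4Ni,4Ni+3N)$. Thus, if $\E_i$ is the conditional expectation under $\nu$ given $Y_1,\dots,Y_{i-1}$, then (C3) gives $\E_iY_i\ge c\,\E_\nu Y_i$. The inequalities $\exp(-y)\le1-y/2$ on $[0,1]$ and $\log y\le y-1$ now imply
\[
\log\E_i\exp(-\eta Y_i)\le-c\,\eta\,\E_\nu Y_i .
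\]
For a fixed symmetric matrix $K$ and a random symmetric matrix $Y$, Lieb's theorem yields $\E\tr\exp(K+Y)\le\tr\exp(K+\log\E\exp Y)$ \cite[Corollary 3.3]{Tr}. We apply this conditionally for $i=M,\dots,1$ and use the monotonicity of $\tr\exp$. The result is
\[
\E_\nu\tr\exp\Big(-\eta\Big(D+\sum_iY_i\Big)\Big)\le\tr\exp\Big(-\eta\Big(D+c\sum_i\E_\nu Y_i\Big)\Big).
\]
By Eq.~\ref{eq:avg}, $D+c\sum_i\E_\nu Y_i\ge2c'I$ for a constant $c'>0$. Markov's inequality shows that
\begin{equation}\label{eq:MZ}
c'\|G\|_{\rm p}^2\le D(G)+\sum_iY_i(G)\quad\text{for all }G\in Z^M,
\end{equation}
except on a set of $\nu$-measure at most $M\dim Z\,\exp(-c'\eta)$.

The union of these sets over all $M\asymp T/\ell$ has measure at most $CT^4\exp(-c\theta/\ell)$. By (C2), a bound of the same form holds for the set of $x_0$ that have no code outside the union. Since $\theta/\ell\ge C_0\ell$, the ratio of $\log T$ to $\theta/\ell$ is uniformly small when $C_0$ is large. This gives both assertions about $\delta$.

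\emph{Step 3: the path of the estimator.} Let $x_0=\Phi_v\pi(\ba)$ with $\ba$ outside the union, and let $t_j=R(\ba)+\dots+R(S^{j-1}\ba)-v$, so that $x(t_j)=\pi(S^j\ba)$. The intervals $I_i=[t_{4Ni},t_{4N(i+1)}]$ have length $\asymp\ell$. Let $M$ be the last index with $I_M\subset[0,T]$, so that $M\asymp T/\ell$. Take $G_i=\Pi g(t_{4Ni})$. By Eq.~\ref{eq:err} and Eq.~\ref{eq:star}, for $t'\le t\le t'+C\ell$,
\begin{equation}\label{eq:slow}
\|g(t)-g(t')\|_H^2+|g(t)-g(t')|_*^2\lesssim\ell\int_{t'}^t|e|^2 .
\end{equation}
Together with Eq.~\ref{eq:trunc} and $\ell\le L\ell=\theta$, this gives
\begin{equation}\label{eq:D}
\ell D(G)+\sum_i\int_{I_i}\|g(t)-G_i\|_\infty^2\,dt\lesssim\mathcal R .
\end{equation}
With $J_i=[t_{4Ni+N},t_{4Ni+2N}]$ we have
\[
NY_i(G)\le\int_{J_i}\Big|\int\psi(v)\,G_i(x(t+\rho v))\,dv\Big|^2dt+N\rho^{2s}\|G_i\|_H^2 .
\]
Here $t+\rho v\in I_i$. In the inner integral write $G_i=(g+r)-r+(G_i-g)$, with $g$ evaluated at the time $t+\rho v$. The first term is controlled by Eq.~\ref{eq:parts}, since $1+(\kappa\rho)^{-1}\lesssim\theta$, and the third by Eq.~\ref{eq:D}. Young's convolution inequality yields $\ell\sum_iY_i(G)\lesssim\mathcal R$.

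Now Eq.~\ref{eq:MZ} gives $\ell\sum_i\|G_i\|_0^2\lesssim\mathcal R$, and Eq.~\ref{eq:D} gives the claim for the integral over $\bigcup_iI_i$. The two remaining pieces of $[0,T]$ have length $\mathcal O(\ell)$. On them we compare $g$ with $G_1$ and $G_M$ by Eq.~\ref{eq:slow} and Eq.~\ref{eq:trunc}.
\end{proof}

Because $m$ is invariant, the lemma applies to any window $[t_0,t_0+T]$ with $t_0\in\mathbb R$.

\subsection{Mean Square Error Estimates}

\begin{thm}\label{th:mean}
Suppose that the flow on the manifold $\Omega$ is volume-preserving and Anosov, $s>3k/4$, and the centers are quasi-uniform with $h$ sufficiently small. Let $\|f\|_H\le1$, $0\le\mu\le s$ and $\kappa\ge1$.

(a) If $\rho\in(0,1/3]$, $\rho\ge h$ and $T\ge CT_\rho$, then
\[
\frac1T\int_0^T\E\|\tilde f_n(t)\|_\mu^2\,dt\lesssim\rho^{2(s-\mu)}+\Theta_h^2\,h^{2(s-\mu)} .
\]
For the DPS this holds without the last term.

(b) For $n<\infty$ and every $t\ge CT_h\log^3(1/h)$,
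\[
\E\big(|\tilde x_n(t)|^2+\|\tilde f_n(t)\|_\mu^2\big)\lesssim\Theta_h^2\,h^{2(s-\mu)} .
\]
For almost every $x_0$, the limit of $T^{-1}\int_0^T(|\tilde x_n|^2+\|\tilde f_n\|_\mu^2)\,dt$ as $T\to\infty$ exists and obeys the same bound.

(c) Let $n<\infty$, and suppose in addition that $f=\int\knl_y\,v(y)\,dm(y)$ on $\Omega$ with $\|v\|_0\le1$. Put $T^*=\exp\big(c/(h\log(1/h))\big)$. For $x_0$ outside a set of measure at most $1/T^*$,
\[
|\tilde x_n(t)|+\|\tilde f_n(t)\|_H\lesssim\exp(-cth^{2s+2})+h^{s-k/2-1}\quad\text{for all }t\in[0,T^*].
\]
\end{thm}

\begin{proof}
\emph{Step 1: contraction.} Let $n<\infty$. We apply Lemma~\ref{lm:sample} with $r=0$ and $\rho=\rho_1:=c_1h$. By Lemma~\ref{lm:basis}(i), the last term in Eq.~\ref{eq:sample} is absorbed by the left side if $c_1$ is small. This leaves $h^{2s}\int\|g\|_H^2\lesssim\theta^2\int|e|^2$. With Eq.~\ref{eq:energy} we obtain
\[
TV(T)\le\int_0^TV\lesssim T\int_0^T|e|^2\lesssim T\big(V(0)-V(T)\big).
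\]
Therefore, for every $\theta\ge\theta_1:=C_0\Theta_{\rho_1}$ and every $t_0$,
\begin{equation}\label{eq:contr}
\|U(t_0+\theta^2\rho_1^{-2s},t_0)\|\le1-c
\end{equation}
except on a set of measure at most $\exp(-c_0\theta/\log(1/\rho_1))$.

Let $T_1=\theta_1^2\rho_1^{-2s}\asymp T_h$ and $U_j=U(0,-jT_1)$. For $j\ge1$ take $p=\lfloor j^{1/3}\rfloor$ and $\theta=p\theta_1$. The interval $[-jT_1,0]$ contains $p$ consecutive windows of length $p^2T_1$. Hence
\begin{equation}\label{eq:Uj}
\|U_j\|\le(1-c)^p\quad\text{except on a set of measure at most }pT_1^{-4p}\lesssim T_1^{-1}\exp(-p).
\end{equation}

\emph{Step 2: moments.} Let $z^t$ be the value at time $0$ of the solution of Eq.~\ref{eq:err} that starts at time $-t$ from $z_0=(0,\Pn f)$. It has the same law as $z(t)$. By linearity,
\[
z^t=U(0,-t)z_0+\sum_{j\ge0}U_jw_j^t ,
\]
where $w_j^t$ is the response at time $-jT_1$, from the zero state, to the forcing over $[-(j+1)T_1,-jT_1]\cap[-t,0]$. By Eq.~\ref{eq:energy} and Eq.~\ref{eq:res}, $\|w_j^t\|^2\lesssim T_1$ for all $x_0$, and $\E\|w_j^t\|^2\lesssim T_1h^{2s}\asymp\Theta_h^2$. We use the first bound on the exceptional set in Eq.~\ref{eq:Uj} and find
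\[
\E\|U_jw_j^t\|^2\lesssim\Theta_h^2\exp(-cj^{1/3}),\qquad\E\|U_jw_j^t\|^4\lesssim T_1^2\exp(-cj^{1/3}).
\]
Minkowski's inequality gives
\begin{equation}\label{eq:mom}
\E V(t)\lesssim\Theta_h^2,\qquad\E V(t)^2\lesssim T_1^2\qquad\text{for all }t\ge0 .
\end{equation}
If $t,t'\ge JT_1$, then $w_j^t=w_j^{t'}$ for $j<J$. Thus $z^t$ converges in mean square to a limit $z^\infty=(e^\infty,g^\infty)$, and
\begin{equation}\label{eq:cauchy}
\E\|z^t-z^\infty\|^2\lesssim\Theta_h^2\exp(-cJ^{1/3})\qquad\text{for }t\ge JT_1 .
\end{equation}

\emph{Step 3: proof of (a).} Let $n\le\infty$. Consider a window $[t_0,t_0+T]$ with $T=C_0^2T_\rho$ and $\E V(t_0)^2\lesssim T^2$. By Eq.~\ref{eq:energy}, both $\sup V$ and $\int|e|^2$ over the window are at most $C(V(t_0)+\int r(x)^2)$. The exceptional set of Lemma~\ref{lm:sample} contributes at most $C\delta^{1/2}T\lesssim\rho^{2s}$ to $\E\sup V$. On its complement we use Eq.~\ref{eq:sample}. Since $\|g\|_\mu^2\lesssim\rho^{-2\mu}(\|g\|_0^2+\rho^{2s}\|g\|_H^2)$, we conclude that
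\begin{equation}\label{eq:window}
\frac1T\int_{t_0}^{t_0+T}\E\|g\|_\mu^2\,dt\lesssim\rho^{2(s-\mu)}\big(1+\E V(t_0)+Th^{2s}\big).
\end{equation}

Now let $\rho$ be as in (a) and $T\ge C_0^2T_\rho$. If $n=\infty$ or $T\le T_1$, choose $\rho'\le\rho$ with $T=C_0^2T_{\rho'}$. Then $\rho'\ge c_1h$, and Eq.~\ref{eq:window} with $t_0=0$ gives a multiple of
\[
(\rho')^{2(s-\mu)}+\Theta_{\rho'}^2(\rho')^{-2\mu}h^{2s},
\]
which is within the claimed bound. If $T>T_1$, cover $[0,T]$ by at most $2T/T_1$ windows of length $T_1$, and use Eq.~\ref{eq:window} with $\rho_1$ together with Eq.~\ref{eq:mom}. In both cases the contribution of $r$ to $\tilde f_n$ is bounded by Eq.~\ref{eq:res}.

\emph{Step 4: proof of (b).} Letting $T\to\infty$ in (a) and in the time average of Eq.~\ref{eq:energy} gives
\[
\E\|g^\infty+r\|_\mu^2\lesssim\Theta_h^2h^{2(s-\mu)},\qquad\E|e^\infty|^2\lesssim h^{2s}.
\]
Since $\Theta_h\lesssim1/h$, the right side of Eq.~\ref{eq:cauchy} is at most $h^{2s}$ for $J\ge C\log^3(1/h)$. This proves the first assertion.

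The solution that starts from $z^t(x_0)$ has the value $z^{t+t'}(\Phi_{t'}x_0)$ at time $t'$. Let $t\to\infty$ and apply Fubini's theorem. For almost every $x_0$, the solution that starts from $z^\infty(x_0)$ then equals $z^\infty(\Phi_{t'}x_0)$ for almost every $t'$. Its distance from $z(t')$ is at most $\|U(t',0)\|\,\|z_0-z^\infty(x_0)\|$. The norm $\|U(t',0)\|$ is nonincreasing and tends to zero in measure, and hence almost everywhere. Birkhoff's theorem proves the second assertion.

\emph{Step 5: proof of (c).} We have $\|r\|_H^2=(r,f)_H=\int rv\,dm\lesssim h^s\|r\|_H$. Thus $\|r\|_H\lesssim h^s$ and $\|r\|_\infty\lesssim h^{2s-k/2}$. Take $\theta=C/h$ in Eq.~\ref{eq:contr}, so that the windows have length $T\asymp h^{-2s-2}$. If the constant in $T^*$ is small, each window fails to contract on a set of measure at most $(T^*)^{-2}$. At most $T^*$ windows cover $[0,T^*]$. When none of them fails, Eq.~\ref{eq:energy} gives
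\[
\|z((j+1)T)\|\le(1-c)\|z(jT)\|+CT^{1/2}\|r\|_\infty ,
\]
and within a window $\|z\|$ grows by at most $CT^{1/2}\|r\|_\infty$. Summation of the geometric series completes the proof.
\end{proof}

\begin{cor}\label{cor:rate}
Under the hypotheses of Theorem~\ref{th:mean}, the estimator with $\kappa=1$ satisfies
\begin{align*}
\frac1T\int_0^T\E\|\tilde f_n(t)\|_\mu^2\,dt&\lesssim T^{-(s-\mu)/(s+1)}+h^{2(s-\mu-1)}&&\text{for }T\ge1,\\
\big(\E\|\tilde f_n(t)\|_\mu^2\big)^{1/2}&\lesssim h^{s-\mu-1}&&\text{for }t\ge Ch^{-2s-2}\log^3(1/h).
\end{align*}
The first bound holds for the DPS without the last term. With $\kappa=1/h$,
\[
\big(\E\|\tilde f_n(t)\|_\mu^2\big)^{1/2}\lesssim h^{s-\mu}\log^2(1/h)\qquad\text{for }t\ge Ch^{-2s}\log^7(1/h).
\]
\end{cor}
\begin{proof}
For $\kappa=1$ we have $\Theta_\rho\asymp1/\rho$. Take $\rho=\max\{h,CT^{-1/(2s+2)}\}$ in (a). If this exceeds $1/3$, then $T$ is bounded and Eq.~\ref{eq:energy} suffices. The other bounds follow from (b), since $\Theta_h\asymp\log^2(1/h)$ for $\kappa=1/h$.
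\end{proof}

The Kolmogorov $n$-width of the unit ball of $W^{s,2}(\Omega)$ in $W^{\mu,2}(\Omega)$ has order $n^{-(s-\mu)/k}\asymp h^{s-\mu}$. No estimator with values in a fixed $n$-dimensional space can therefore improve the last bound by more than its logarithmic factor.

\subsection{Bursts along Dense Trajectories}
In this subsection any $\tau>d/2$ is allowed. The set $\Omega$ lies in a connected, real analytic, embedded $k$-dimensional submanifold $\mathcal M\subseteq\Rd$ to which $F$ is tangent, and one of the following holds.
\begin{itemize}
\item[(H1)] $\Omega=\mathcal M$, and the flow on it is volume-preserving and Anosov. We set $\beta=1$.
\item[(H2)] $k=3$, and $\Omega$ is connected and contains a horseshoe as a proper subset. We set $\beta=1/3$.
\end{itemize}
A horseshoe is a compact hyperbolic set of the flow on $\mathcal M$, on which the flow is conjugate to a suspension of a full shift with at least two symbols.

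The proof finds a function in $H_n$ that equals one at some center and is exponentially small near an invariant subset $\Lambda$. A long stay near $\Lambda$ forces the estimator to reconstruct all of this function from its small tail. The first lemma provides $\Lambda$. Under (H1), its proof is a variant of the fact that the points with nondense orbits have full Hausdorff dimension \cite{Urb}.

\begin{lemma}\label{lm:trap}
There is a compact invariant set $\Lambda\subsetneq\Omega$ that contains, for every $n<\infty$, a periodic orbit $\Gamma_n$ on which no nonzero element of $H_n$ vanishes identically.
\end{lemma}
\begin{proof}
Since the unit sphere of $H_n$ is compact, it suffices to find a set $\Lambda$ that contains $\epsilon$-dense periodic orbits for every $\epsilon>0$, and on which no nonzero $u\in H_n$ vanishes identically. Such a $u$ is analytic on the connected manifold $\mathcal M\setminus\Omega_n$. It is not identically zero there, because it is continuous and is nonzero at some center.

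Under (H2), let $\Lambda$ be the horseshoe. It contains arbitrarily dense periodic orbits. Each of its points is a limit of other points of $\Lambda$ along the orbit, along the strong stable curve and along the strong unstable curve. These three directions span the tangent space. Hence, if a smooth function on $\mathcal M\setminus\Omega_n$ vanishes on $\Lambda\setminus\Omega_n$, then so do its first derivatives, and by induction all of its derivatives. This is impossible for $u$.

Under (H1), fix a symbol $a$ and an integer $N\ge N_0$. Consider the words $w$ of length $N$ that begin with $a$ and for which $wa$ is admissible. By (C3) their total measure is bounded below independently of $N$. Let $\nu'$ be the law of a two-sided concatenation of independent words of this kind, chosen with probabilities proportional to $\nu[w]$. Let $\Lambda$ be the union of the orbits coded by all such concatenations. It is compact and invariant, and the periodic concatenations give arbitrarily dense periodic orbits.

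In a concatenation, the symbol $a$ fills a residue class modulo $N$. Since the subshift is mixing, some admissible word has a symbol other than $a$ in every residue class. Its cylinder has positive measure, so (C2) gives $\Lambda\ne\Omega$.

By (C3), $\nu'(\mathcal C)\le C^{2J}\nu(\mathcal C)$ for each cylinder $\mathcal C$ that fixes the $2J$ central words, where $C$ is independent of $N$. Let $m'$ be the image of $\nu'\times dv$, $0\le v<\min R$, under the map in (C2). For $J=\lceil C'\log(1/\epsilon)/N\rceil$, the sets $\Phi_v\pi(\mathcal C)$ have diameter at most $\epsilon$. Thus a ball of radius $\epsilon$ has $m'$-measure at most a constant times $C^{2J}\epsilon^k$, and this is $\mathcal O(\epsilon^{k-1/2})$ if $N$ is fixed large enough. The zero set of $u$ lies in the union of $\Omega_n$ and countably many smooth hypersurfaces, so it is $m'$-null. It cannot contain $\Lambda$, which carries $m'$.
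\end{proof}

\begin{lemma}\label{lm:pole}
There are $c_2>0$ and $\chi\in C_c^\infty(\Rd)$, equal to one on a neighborhood $\mathcal W$ of $\Lambda$, with the following property. For all large $n$ there are $v_n\in H_n$ and a center $\xi\notin\operatorname{supp}\chi$ such that
\[
v_n(\xi)=1,\qquad\|v_n\|_{H_X}\le h^{-C},\qquad\|\chi v_n\|_{C^j(\Rd)}\le C_j\exp(-3c_2h^{-\beta})\quad\text{for every }j.
\]
\end{lemma}
\begin{proof}
Choose $x_*\in\Omega\setminus\Lambda$, a cutoff $\chi$ whose support omits $x_*$, and an analytic parametrization $\varphi$ of $\mathcal M$ with $\varphi(0)=x_*$. After $y$ is rescaled, the patch $\varphi([-1,1]^k)$ is disjoint from $\operatorname{supp}\chi$, and $\knl(x,\varphi(y))$ extends to a bounded holomorphic function for $x$ in a complex neighborhood of $\operatorname{supp}\chi$ and $y$ in the polydisc of radius $4$.

Under (H1) the patch contains at least $ch^{-k}$ centers. Under (H2) it contains at least $c/h$ centers, because the connected set $\Omega$ has points at every small distance from $x_*$. In both cases it contains more than $q^k$ centers $\xi_i=\varphi(y_i)$ for an integer $q\asymp h^{-\beta}$. Hence there is a unit vector $(b_i)$ such that $\sum b_ip(y_i)=0$ for every polynomial $p$ of degree less than $q$. Put $u=\sum b_i\knl_{\xi_i}$. Taylor expansion in $y$ and Cauchy's estimates give
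\[
\|\chi u\|_{C^j}\le C_j\sqrt n\,2^{-q}.
\]

A sum of disjoint bumps in $\Rd$ that takes the values $b_i$ at the $\xi_i$ has norm $\mathcal O(h^{d/2-\tau})$, and its inner product with $u$ is one. Therefore
\[
h^{2\tau-d}\lesssim\|u\|_{H_X}^2=\sum b_iu(\xi_i)\le\sqrt n\,|u(\xi)|
\]
for some center $\xi$ in the patch. Since $\|u\|_{H_X}\lesssim\sqrt n$ and $n\lesssim h^{-d}$, we can take $v_n=u/u(\xi)$.
\end{proof}

\begin{lemma}\label{lm:transfer}
Fix $n<\infty$, and let $y(t)$ be an orbit in $\Omega$ whose distance from $\Gamma_n$ tends to zero as $t\to-\infty$. For each $f\in H_X$, Eq.~\ref{eq:err} along $y$ has exactly one solution $z^y=(e^y,g^y)$ that is bounded on $(-\infty,0]$, and $z^y(t)$ is linear and continuous in $f$. If $\omega(x_0)=\Omega$ and $e$ is bounded along the trajectory of $x_0$, then there are times $t_j\to\infty$ such that $z(t_j+t)\to z^y(t)$ for every $t$.
\end{lemma}
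\begin{proof}
In this proof the constants may depend on $n$, $\kappa$, $f$ and $x_0$. Let $\Delta$ be the period of $\Gamma_n$. Suppose that $V$ is constant over one period along $\Gamma_n$ for a solution with $r=0$. Then $e=0$, so $g$ is constant and vanishes on $\Gamma_n$, and hence $g=0$. By finite dimensionality and continuity, there are $\lambda<1$ and an open set $\mathcal W'\supset\Gamma_n$ such that $\|U(t+\Delta,t)\|\le\lambda$ whenever $x(t)\in\mathcal W'$. Thus the propagator along $y$ decays exponentially on $(-\infty,0]$, and variation of constants gives the first assertion.

If $e$ is bounded, then so is $\dot V$. Whenever $x(t)\in\mathcal W'$ we have
\[
\|z(t)\|^2-C\le\|z(t+\Delta)\|^2\le(\lambda\|z(t)\|+C)^2,
\]
so that $\|z(t)\|\le C'$. Choose $t_j\to\infty$ with $x(t_j)\to y(0)$. Then $x(t_j+\cdot)\to y$ locally uniformly. For each large $t'$, it follows that $\|z(t_j-t')\|\le C'$ for all large $j$. Hence $\limsup_j\|z(t_j+t)-z^y(t)\|$ is at most a constant times the norm of the propagator along $y$ from $-t'$ to $t$. This norm tends to zero as $t'\to\infty$.
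\end{proof}

In the next theorem the plant $F$ is fixed, and the nominal model $F_0=F-Bf$ varies with $f$. The meaning of ``almost every'' is that of prevalence \cite{HSY}.

\begin{thm}\label{th:burst}
Assume (H1) or (H2). Fix quasi-uniform sets $\Omega_n$ and bandwidths $1\le\kappa_n\le1/h_n$. There are $c>0$ and functions $w_n\in C_c^\infty(\Rd)$, supported in one compact set and with $\sum_n\|w_n\|_{C^j}<\infty$ for every $j$, such that the following holds. For every $f_0\in H_X$ and Lebesgue almost every $\zeta\in[0,1]^{\mathbb N}$, the mismatch $f=f_0+\sum_n\zeta_nw_n$ satisfies, for all sufficiently large $n$ and every $x_0$ with $\omega(x_0)=\Omega$,
\[
\limsup_{t\to\infty}\|\tilde f_n(t)\|_\infty\ge\exp(ch_n^{-\beta}).
\]
Under (H1) it also satisfies $\limsup_{t\to\infty}|\tilde x_n(t)|\ge\exp(c/h_n)$.
\end{thm}

\begin{proof}
We first choose an orbit $y$ for each large $n$. Under (H2) it is $\Gamma_n$ itself.

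Under (H1), the function $(1-\chi)v_n$ equals one at $\xi$ and has H\"older constant at most $h^{-C}$. It is therefore at least $1/2$ on a ball of radius $h^{C'}$ around $\xi$. Take a sequence $\ba$ that agrees with a code of a point of $\Gamma_n$ at all indices up to $N_1$, continues with a connecting word of bounded length, and then copies the central block of length $C\log(1/h)$ of a code of $\xi$. Let $y(t)=\Phi_t\pi(\ba)$. By (C1), $y$ approaches $\Gamma_n$ as $t\to-\infty$, and $y(t)\in\mathcal W$ for all $t\le0$ if $N_1$ is a large constant. Moreover, $y$ stays in the ball during a time interval $I\subset[0,t^*]$ with $|I|=ch^{C'}$, where $t^*\lesssim\log(1/h)$.

In the notation of Lemma~\ref{lm:transfer}, define continuous seminorms on $H_X$ by
\[
\mathcal N_n(f)=\|g^y(0)+r\|_\infty,\qquad\mathcal N_n'(f)=\kappa^{-1}\max_{0\le t\le t^*}|e^y(t)|,
\]
the second only under (H1). They do not depend on $x_0$. If $e$ is bounded, the lemma shows that they are lower bounds for the two upper limits in the theorem. If $e$ is unbounded, then so is $\hat f_n$ because $A$ is Hurwitz, and both upper limits are infinite.

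Consider the mismatch $f=\chi v_n$. It agrees with $v_n$ along $y$ for $t\le0$, so on this half line the bounded solution is $e^y=0$, $\hat f_n=v_n$. Evaluation at $\xi$ gives $\mathcal N_n(\chi v_n)\ge1$. Under (H1), let $\bar e=\max_{[0,t^*]}|e^y|$. The learning law gives $\|\hat f_n(t)-v_n\|_\infty\lesssim t^*\bar e$ on $[0,t^*]$. Integration of the first part of Eq.~\ref{eq:err} over $I$ then yields
\[
|I|\,\big(\tfrac12-Ct^*\bar e\big)\lesssim\bar e .
\]
Since $\kappa\le1/h$, it follows that $\mathcal N_n'(\chi v_n)\ge h^C$.

Set $w_n=\exp(2c_2h^{-\beta})\chi v_n$ for large $n$, and $w_n=0$ otherwise. The required series converge by Lemma~\ref{lm:pole}, because $h_n\lesssim n^{-1/d}$. Each of the two seminorms of $w_n$ is at least $h^C\exp(2c_2h^{-\beta})$. Fix all coordinates of $\zeta$ except $\zeta_n$. By the triangle inequality, the values of $\zeta_n$ for which a given one of the two seminorms of $f$ is at most $\exp(c_2h^{-\beta})$ lie in an interval of length $2h^{-C}\exp(-c_2h^{-\beta})$. These lengths are summable in $n$. The Borel--Cantelli lemma completes the proof.
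\end{proof}

For $x_0\in\Omega$ the DPS satisfies $V(t)\le V(0)$. The same lower bounds, with a smaller $c$, therefore hold for the approximation errors $\hat f_\infty-\hat f_n$ and, under (H1), $\hat x_\infty-\hat x_n$. These are the quantities estimated in \cite{GPK}.

\subsection{Removal of the Bursts by a Dead Zone}
Dead zones are a classical remedy for drift, and they are known to give parameter estimates of finite total variation \cite{PN,IS}. Combined with Eq.~\ref{eq:parts}, this property gives a rate without any assumption on the dynamics. Write $|e|_P=(e^TPe)^{1/2}$.

\begin{thm}\label{th:dead}
Let $\Omega$ be any invariant manifold as in Section~\ref{sec:sob}, and let $\|f\|_H\le1$, $n<\infty$ and $\kappa=1/h$. Multiply the learning law in Eq.~\ref{eq:est} by $(1-\varepsilon/|e|_P)_+$, where $\varepsilon=C_1h^{s-k/2}$ and $C_1$ is a sufficiently large constant. Then for every $x_0\in\Omega$ the estimate $\hat f_n(t)$ converges, and
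\[
\lim_{t\to\infty}\ \max_{x\in\omega(x_0)}|\tilde f_n(t)(x)|\lesssim h^{s-k/2},\qquad
\limsup_{t\to\infty}|\tilde x_n(t)|\lesssim h^{s-k/2+1}.
\]
\end{thm}
\begin{proof}
Let $V_\varepsilon=\kappa^{-1}(|e|_P-\varepsilon)_+^2+\gamma^{-1}\|g\|_H^2$. By Eq.~\ref{eq:res} and the choice of $C_1$,
\[
\dot V_\varepsilon=(1-\varepsilon/|e|_P)_+\big(-e^TQe+2e^TPB\,r(x)\big)\le-c\,\varepsilon\,(|e|_P-\varepsilon)_+ .
\]
Thus $(|e|_P-\varepsilon)_+$ is integrable. It tends to zero because $\dot e$ is bounded, which proves the bound on $\tilde x_n$. Since $\|\dot g\|_H\lesssim(|e|_P-\varepsilon)_+$, the error $\tilde f_n(t)$ converges in $H$ to some $u$ with $\|u\|_H\le1$. Eq.~\ref{eq:parts} with $\rho=h$ gives $|\Av u|\lesssim\varepsilon$ on $\omega(x_0)$.

Fix an integer $j\ge s$. The function $u-(I-\Av)^ju$ is a polynomial in $\Av$ applied to $\Av u$, so it is $\mathcal O(\varepsilon)$ on the invariant set $\omega(x_0)$. The operator $I-\Av$ is uniformly bounded on each Sobolev space, and it maps $W^{i,2}$ to $W^{i-1,2}$ with norm $\mathcal O(h)$. By interpolation, $\|(I-\Av)^ju\|_0\lesssim h^s$ and $\|(I-\Av)^ju\|_H\lesssim1$. Eq.~\ref{eq:interp} gives $\|(I-\Av)^ju\|_\infty\lesssim h^{s-k/2}$.
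\end{proof}

\section{Examples}
Consider free motion at unit speed on a closed surface of constant negative curvature, with the three-dimensional energy surface $\Omega$ embedded analytically in $\Rd$. This flow is volume-preserving and Anosov. Take $\kappa=1$ and the Mat\'ern kernel of order $5/2$, so that $s=4$ and $h\asymp n^{-1/3}$. By Corollary~\ref{cor:rate}, the root mean square error in $L^2$ is $\mathcal O(n^{-1})$ at every time $t\ge Cn^{10/3}\log^3n$. For $f$ as in Theorem~\ref{th:mean}(c) and most initial states, the uniform error remains $\mathcal O(n^{-1/2})$ from that time until $\exp(cn^{1/3}/\log n)$. Yet for almost every smooth mismatch and all large $n$, almost every trajectory has infinitely many peaks of size $\exp(cn^{1/3})$ in both errors.

The Lorenz attractor at the classical parameters is connected, contains horseshoes as well as an equilibrium, and is the positive limit set of Lebesgue almost every point in its basin \cite{Tu,AP}. It satisfies (H2) with $\mathcal M=\mathbb R^3$. For quasi-uniform centers on the attractor and almost every smooth mismatch, Theorem~\ref{th:burst} gives peaks of size $\exp(ch^{-1/3})$ in the function error. Theorem~\ref{th:mean} does not cover this system.

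\section{Conclusions}
This paper has studied the finite dimensional RKHS embedding method over unbounded time intervals, with Mat\'ern kernels and quasi-uniform centers. For volume-preserving Anosov flows and $s>3k/4$, a sampling inequality for moving estimates replaces the PE condition. It shows that at any fixed gain the mean square error eventually loses at most one order of the fill distance, and only logarithmic factors with a faster observer. Over analytic manifolds, and for almost every smooth mismatch, the same estimators have exponentially large bursts along every dense trajectory. Several questions are not settled here. They include whether the loss of one order at $\kappa=1$ is necessary for Anosov flows, whether Theorem~\ref{th:mean} holds for $k/2<s\le3k/4$, and how to bound the waiting time for a burst from above.

\end{document}
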